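# Network Localization with Anchors: Non-Global Minima in Every Lifted Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum-likelihood objective of sensor network localization, also known as the raw stress, has non-global local minima. A common remedy is to lift the problem, letting the sensors move in $\mathbb{R}^k$ although the network lies in $\mathbb{R}^n$ with $n<k$. For the smooth squared-distance objective with complete exact data and no anchors, one extra dimension is now known to remove all non-global local minima. We prove that for the raw stress with anchors and $n\ge 3$, no dimension depending only on $n$ does so. For all $k>n\ge3$ we construct a network in $\mathbb{R}^n$, with every sensor–sensor and sensor–anchor distance measured exactly, whose unweighted stress has a non-global local minimum in $\mathbb{R}^k$. Such a minimum persists under all sufficiently small changes of the positions and the measurements. The same holds in the plane if some sensor–anchor pairs may be left unmeasured. These are worst-case results, and the networks depend on $k$.

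**Keywords:** sensor network localization; multi-dimensional scaling; stress; dimension lifting; non-global local minimum

## 1 Introduction

We study the local minima of the least squares formulation of Sensor Network Localization (SNL). A *network* in $\mathbb{R}^n$ consists of $K$ sensors and finitely many anchors with true positions $\mathbf{y}_i\in\mathbb{R}^n$, together with measurements $d_{ij}$ for the pairs in a set $\mathcal{E}$. The measurements are *exact* if $d_{ij}=\|\mathbf{y}_i-\mathbf{y}_j\|$. The network is *complete* if $\mathcal{E}$ consists of all sensor–sensor and sensor–anchor pairs. For $k\ge n$, we view $\mathbb{R}^n$ as a coordinate subspace of $\mathbb{R}^k$ and consider

$$\min_{\mathbf{x}_1,\ldots,\mathbf{x}_K\in\mathbb{R}^k}\quad \mathcal{F}(\mathbf{x})\equiv\sum_{(i,j)\in\mathcal{E}}\left(\|\mathbf{x}_i-\mathbf{x}_j\|-d_{ij}\right)^2, \tag{1}$$

where $\mathbf{x}_j=\mathbf{y}_j$ for every anchor $j$. For $k=n$ this is maximum-likelihood localization under Gaussian noise. In Multi-Dimensional Scaling (MDS), $\mathcal{F}$ is Kruskal's raw stress [10] with some points held fixed.

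Gur and Sabach [8] showed how to escape every non-differentiable saddle of $\mathcal{F}$, and gave a distributed test that detects some of the differentiable ones. Escaping saddles recovers the network only if the local minima are global. For $k=n$ they need not be, but there is much evidence that a modest increase of $k$ removes the non-global ones (see Section 2). We ask whether this is true in the most favorable setting:

*Is there a dimension $k$, depending only on $n$, for which every local minimum of Problem (1) is global whenever the network is complete and the measurements are exact?*

We answer in the negative for every $n\ge3$. Say that a network *has a well in* $\mathbb{R}^k$ if some compact set $N\subset\mathbb{R}^{kK}$ satisfies

$$\mathcal{F}(\mathbf{y})<\min_N\mathcal{F}<\min_{\partial N}\mathcal{F}. \tag{2}$$

A well contains a non-global local minimum. It also contains a non-empty open set of starting points from which no continuous descent path can leave $N$. The inequalities in (2) are strict, so they survive small changes of the true positions and of the measurements.

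Our contributions are as follows.

1. In Sections 3 and 4, we develop a method for building wells through successive limits. We also exhibit a group of four sensors that is stable for the raw stress, although the analogous stability condition is impossible for its squared-distance counterpart.

2. In Section 5, we prove that for all $k>n\ge3$ some complete network in $\mathbb{R}^n$ with exact measurements has a well in $\mathbb{R}^k$ (Theorem 1). If the terms of (1) may carry positive weights, then $6k-16$ sensors suffice, and this linear order is optimal (Remark 2).

3. In Appendix A, we prove that for every $k>2$ some planar network with exact measurements has a well in $\mathbb{R}^k$ (Theorem 2). In this network all sensor pairs are measured and all sensors are measured to three common non-collinear anchors, but some other sensor–anchor pairs are not measured.

The unweighted networks are very unevenly spread, and we do not bound their size. They can be localized directly by lateration, so the results concern the landscape of $\mathcal{F}$ and not computational hardness. We prove nothing about complete planar networks or about networks without anchors.

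## 2 Lifting and Its Known Guarantees

Non-global local minima in the true dimension are well documented. Trosset and Mathar [15] exhibited one for the raw stress. Song et al. [14] and Criscitiello et al. [4] did so, with complete exact data, for the *squared stress*

$$\sum_{(i,j)\in\mathcal{E}}\left(\|\mathbf{x}_i-\mathbf{x}_j\|^2-d_{ij}^2\right)^2.$$

With anchors, the basic example is a sensor reflected across nearly collinear anchors, as analyzed by Lei, Zhang and Ye [11].

A reflected sensor can rotate back to its place through an unused dimension. This is the appeal of lifting, which has long been used as a heuristic [7]. In MDS, the raw stress has no non-global local minima once $k$ is as large as the number of points [6]. The interest lies in much smaller $k$.

For the squared stress with complete exact data and no anchors, that question is settled. Criscitiello, McRae, Rebjock and Boumal [4] proved that $k$ of order $n+\sqrt{nK}$ suffices, and conjectured that $k=n+1$ does. Criscitiello [3] reached $k=2(n+1)$, and Yan and Zhao [17] proved the conjecture. For a non-smooth loss of the same type as (1), McRae [12] showed that constant overparametrization suffices in phase retrieval with random measurements.

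In the opposite direction, Waldspurger and Waters [16] and O'Carroll, Srinivas and Vijayaraghavan [13] showed that factorized semidefinite programs can require a large rank. Their constructions are free to choose a cost matrix. Here the graph, the weights and the loss are all prescribed, and we may only choose a set of points in $\mathbb{R}^3$.

Our construction starts from reflected sensors and prevents them from rotating back. The reflected sensors push other sensors out of $\mathbb{R}^n$. These displaced sensors repel each other until they occupy all the extra dimensions, and they then block every rotation that would undo the reflection.

Non-smoothness enters through the repulsion. The stress is differentiable at its local minima when the measurements are positive [5, 8]. However, as computed in [8], its curvature across an edge is proportional to $1-d_{ij}/\|\mathbf{x}_i-\mathbf{x}_j\|$, which is unbounded near a non-differentiable point. Section 4 exploits this fact.

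## 3 Building Wells through Limits

We first give each node a *mass* $m_i>0$, take exact measurements, and consider

$$\mathcal{F}_m(\mathbf{x})\equiv\sum_{(i,j)\in\mathcal{E}}m_im_j\left(\|\mathbf{x}_i-\mathbf{x}_j\|-\|\mathbf{y}_i-\mathbf{y}_j\|\right)^2. \tag{3}$$

Let $X$ be a locally compact metric space and let $f\colon X\to(-\infty,\infty]$. A *trap* of $f$ is a non-empty compact set $A$ on which $f$ is finite and constant, and which has a compact neighborhood $N$ such that $f$ is strictly larger on $N\setminus A$. A trap in an open subset of $X$ is also a trap in $X$. A trap of a network is *false* if it does not contain the true configuration.

The next lemma is a form of the Kohn–Sternberg principle [9].

**Lemma 1.** *Let $A$ be a trap of $f$, and let $f_\epsilon\colon X\to\mathbb{R}$ be continuous. Suppose that, along every sequence $\epsilon\to0^+$,*

*(i) $\liminf f_\epsilon(x_\epsilon)\ge f(x)$ whenever $x_\epsilon\to x$;*

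*(ii) $f_\epsilon(x)\to f(x)$ for all $x\in A$.*

*Then every neighborhood of $A$ contains a trap of $f_\epsilon$ for all small $\epsilon$.*

*Proof.* Shrink $N$ so that it lies in the given neighborhood, and let $A_\epsilon$ be the set of minimizers of $f_\epsilon$ on $N$. By (i) and (ii), any limit $x$ of points $x_\epsilon\in A_\epsilon$ satisfies $f(x)\le f(A)$, and hence lies in $A$. So for small $\epsilon$ the set $A_\epsilon$ lies in the interior of $N$, which makes it a trap. □

We mostly use Lemma 1 for *penalty limits*. In these, $f_\epsilon=g/\epsilon+h+o(1)$ locally uniformly, where $g\ge0$ and $h$ are continuous. The limit $f$ equals $h$ on $\{g=0\}$ and $+\infty$ elsewhere.

The next lemma removes the masses.

**Lemma 2.** *Consider a network in $\mathbb{R}^n$ in which all sensor pairs are measured, and suppose that $\mathcal{F}_m$ has a false trap in $\mathbb{R}^{kK}$ for some masses. Then some network in $\mathbb{R}^n$, with distinct nodes and exact measurements, has a well in $\mathbb{R}^k$. In it, all sensor pairs are measured and all sensors are measured to $n+1$ common affinely independent anchors. It is complete if the original network is.*

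*Proof.* Add $n+1$ affinely independent anchors of small mass, measured to all sensors, and perturb all masses to rational numbers. By Lemma 1 there is still a false trap $A$, with a neighborhood $N$ as in the definition. The true configuration is now the only zero of $\mathcal{F}_m$, so $\mathcal{F}_m(A)>0$.

Scale the masses to integers and replace node $i$ by $m_i$ copies at $\mathbf{y}_i$. Measure all pairs of copies that come from a measured pair or from the same sensor. The unweighted stress of the new network is the sum of two terms:

- the average of $\mathcal{F}_m$ over all selections of one copy of each sensor;
- the sum of the squared distances between copies of the same sensor.

Let $N'$ be the compact set of configurations all of whose selections lie in $N$. On $N'$ the stress is at least $\mathcal{F}_m(A)$. Equality holds exactly when the copies of each sensor coincide and form a point of $A$. Such configurations are interior to $N'$, so $N'$ satisfies (2).

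Finally, perturb the true positions to make them distinct, and update the measurements. This preserves (2). □

### 3.1 Axial Networks

We now describe a simpler model that complete networks in $\mathbb{R}^3$ can imitate. Put $J=k-3$ and write points of $\mathbb{R}^k$ as $(a,\mathbf{v})$, where $a\in\mathbb{R}$ and $\mathbf{v}=(\hat{\mathbf{v}},\boldsymbol{\xi})\in\mathbb{R}^2\times\mathbb{R}^J$.

A node of an *axial network* has a fixed coordinate $a_i$, a true vector $\mathbf{w}_i\in\mathbb{R}^2\setminus\{\mathbf{0}\}$ and a mass $m_i$. Its *state* is a vector $\mathbf{v}_i\in\mathbb{R}^{2+J}$ with $\|\mathbf{v}_i\|=\|\mathbf{w}_i\|$. For anchors, $\mathbf{v}_i=\mathbf{w}_i$.

Each node is either *ordinary* or *thin*, and thin nodes have $\|\mathbf{w}_i\|=1$. Put $\varrho_i=\|\mathbf{w}_i\|$ for ordinary nodes and $\varrho_i=0$ for thin ones. The *energy* is $\sum m_im_je_{ij}$, summed over all pairs that contain a sensor. For two ordinary nodes,

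$$e_{ij}=\big(\|(a_i,\mathbf{v}_i)-(a_j,\mathbf{v}_j)\|-\|(a_i,\mathbf{w}_i)-(a_j,\mathbf{w}_j)\|\big)^2. \tag{4}$$

For every other pair,

$$e_{ij}=\frac{\big(\langle\mathbf{v}_i,\mathbf{v}_j\rangle-\langle\mathbf{w}_i,\mathbf{w}_j\rangle\big)^2}{(a_i-a_j)^2+\varrho_i^2+\varrho_j^2}. \tag{5}$$

We allow two kinds of constraints.

- A thin sensor may have a *pin*, which is a unit vector $\boldsymbol{\beta}_i\in\mathbb{R}^2$. Its state must then satisfy $\langle\mathbf{v}_i,\boldsymbol{\beta}_i\rangle=\langle\mathbf{w}_i,\boldsymbol{\beta}_i\rangle$.
- Two thin sensors with $a_i=a_j$ may form a *couple*. Their term (5) is then replaced by the constraint $\langle\mathbf{v}_i,\mathbf{v}_j\rangle=\langle\mathbf{w}_i,\mathbf{w}_j\rangle$.

Couples are disjoint, and apart from them the thin nodes have distinct coordinates $a_i$.

**Lemma 3.** *If an axial network has a false trap, then $\mathcal{F}_m$ has a false trap in $\mathbb{R}^{kK}$ for some complete network in $\mathbb{R}^3$ with the same number of sensors.*

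*Proof.* We apply Lemma 1 to three penalty limits in turn, each time keeping the trap away from the true state.

*Couples.* Shift one member of each couple by $\sqrt\epsilon$ along the axis and restore its term (5). This term becomes a penalty for the couple's constraint, and all other terms converge uniformly. Hence we may assume that there are no couples.

*Thin nodes and pins.* Give an ordinary node the true position $(a_i,\mathbf{w}_i)$ and the position $(a_i,\mathbf{v}_i)$. Give a thin node the true position $(a_i,\epsilon\mathbf{w}_i)$, the position $(a_i,\epsilon\mathbf{v}_i)$ and the mass $m_i/\epsilon^2$. Consider a pair with $q\in\{1,2\}$ thin members, distance $r$ and true distance $d$. Then

$$(r-d)^2=\frac{(r^2-d^2)^2}{(r+d)^2}=\frac{4\epsilon^{2q}\big(\langle\mathbf{v}_i,\mathbf{v}_j\rangle-\langle\mathbf{w}_i,\mathbf{w}_j\rangle\big)^2}{(r+d)^2}.$$

Its term in (3) therefore converges uniformly to $m_im_je_{ij}$.

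Replace each pin by an anchor at $(a_i,\epsilon\boldsymbol{\beta}_i)$ of mass $1/\epsilon$, measured to all sensors. By the same formula, its terms with sensors other than $i$ are $O(\epsilon)$. Its term with sensor $i$ is

$$\frac{m_i}{\epsilon}\big(\|\mathbf{v}_i-\boldsymbol{\beta}_i\|-\|\mathbf{w}_i-\boldsymbol{\beta}_i\|\big)^2,$$

which is a penalty for the pin. We obtain a false trap of (3) among the configurations in which every sensor has its true axial coordinate and its true distance from the axis.

*The axis.* Add two anchors of mass $1/\epsilon$ at distinct points of the axis, measured to all sensors. Their terms form a penalty on $\mathbb{R}^{kK}$ that vanishes exactly on the configurations just described. □

## 4 A Cell of Four Sensors

Our basic component consists of four sensors that are displaced along a common line, whose direction is free. Set

$$(p_1,\ldots,p_4)=(1,-1,5,-5),\qquad(\eta_1,\ldots,\eta_4)=(0,5,2,1),$$

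and note that

$$\sum_lp_l=0,\qquad\sum_lp_l\eta_l=0. \tag{6}$$

The numbers $\eta_l$ will be the true positions within the cell. Each $p_l$ will be a mass times a signed displacement.

**Lemma 4.** *There are distinct numbers $z_1,\ldots,z_4$ with $\bar m_l\equiv p_l/z_l>0$, and a constant $\gamma>0$, with the following property. Let $b_{ll'}\ge0$ be sufficiently small, and let $d_{ll'}$ be sufficiently close to $|\eta_l-\eta_{l'}|$. Then all unit vectors $\mathbf{u}_1,\ldots,\mathbf{u}_4$, in any dimension, satisfy*

$$\sum_{l<l'}\bar m_l\bar m_{l'}\left(\sqrt{b_{ll'}+\|z_l\mathbf{u}_l-z_{l'}\mathbf{u}_{l'}\|^2}-d_{ll'}\right)^2\ \ge\ \mathcal{C}_0+\gamma\sum_l\|\mathbf{u}_l-\mathbf{u}_1\|^2, \tag{7}$$

*where $\mathcal{C}_0$ is the value of the left-hand side when all $\mathbf{u}_l$ are equal.*

*Proof.* Take $(z_1,\ldots,z_4)=(\delta^4,-\delta^3,\delta^2,-\delta)$ and consider the quadratic form

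$$\sum_{l<l'}p_lp_{l'}\left(1-\frac{|\eta_l-\eta_{l'}|}{|z_l-z_{l'}|}\right)(f_l-f_{l'})^2. \tag{8}$$

Substitute $f_l-f_{l-1}=|z_l|^{1/2}g_l$ for $l=2,3,4$. For $l<l'$, as $\delta\to0$, we have $(f_l-f_{l'})^2\to0$ and $(f_l-f_{l'})^2/|z_l-z_{l'}|\to g_{l'}^2$ as quadratic forms in $g$. Hence (8) converges to

$$-\sum_{l'=2}^4p_{l'}\Big(\sum_{l<l'}p_l|\eta_l-\eta_{l'}|\Big)g_{l'}^2=5g_2^2+5g_3^2+10g_4^2.$$

Fix $\delta$ so small that (8) is positive definite modulo constant vectors. It is then at least $2\gamma\sum_l(f_l-f_1)^2$ for some $\gamma>0$.

For unit vectors,

$$\|z_l\mathbf{u}_l-z_{l'}\mathbf{u}_{l'}\|^2=(z_l-z_{l'})^2+z_lz_{l'}\|\mathbf{u}_l-\mathbf{u}_{l'}\|^2.$$

The function $S\mapsto(\sqrt S-d)^2$ is convex on $[0,\infty)$, with derivative $1-d/\sqrt S$. So the left-hand side of (7) is at least

$$\mathcal{C}_0+\sum_{l<l'}p_lp_{l'}\left(1-\frac{d_{ll'}}{\sqrt{b_{ll'}+(z_l-z_{l'})^2}}\right)\|\mathbf{u}_l-\mathbf{u}_{l'}\|^2.$$

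These coefficients are close to those of (8). Applying the bound on (8) to each coordinate gives (7). □

We fix these numbers and put $Z=\sum_l\bar m_lz_l^2>0$. The identities (6) will cancel the leading interaction between two distant cells. What remains is a positive multiple of the squared inner product of their directions, so different cells prefer orthogonal directions.

*Remark* 1. This is where unsquared distances are essential. For the squared stress, the coefficients in (8) would be proportional to $p_lp_{l'}\big((z_l-z_{l'})^2-(\eta_l-\eta_{l'})^2\big)$. By (6) these sum to $-Z^2$, so the form would have negative trace.

## 5 Complete Networks in Space

Fix $J=k-3\ge1$. We build an axial network with a false trap from three parts:

- a heavy reflected *frame*;
- $J$ light *cells*, which take nearly orthogonal directions in $\mathbb{R}^J$;
- $J$ light *probes*, which copy these directions and lock the frame.

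Four small parameters $\phi,\sigma,\epsilon,\mu$ are chosen in this order. The letters $c,C$ denote positive constants that depend only on $J$ and may change from line to line. The constants in $O(\cdot)$ may also depend on parameters chosen earlier. We write $\mathbf{e}_1,\mathbf{e}_2$ for the standard basis of $\mathbb{R}^2$.

### 5.1 The Frame and Its Lock

The *heavy nodes* are all thin and have true vector $\mathbf{e}_2$. They are:

- sensors $i=1,\ldots,J$, called *keys*, at $a=1/i$, with mass 1 and angle $\phi_i=0$;
- two sensors $+$ and $-$, called *springs*, at $a=2$ and $a=3$, with mass 1 and angles $\phi_\pm=\pm\phi$;
- anchors at $a=-1,\ldots,-J$, with a common mass $\lambda\le\phi^4$ chosen in Lemma 6.

The keys and springs form the frame. Frame node $h$ has the pin $\boldsymbol{\beta}_h=(\cos\phi_h,\sin\phi_h)$. With $\boldsymbol{\nu}_h=(-\sin\phi_h,\cos\phi_h)$, its states near the reflected position are

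$$\mathbf{v}_h=\left(\sin\phi_h\,\boldsymbol{\beta}_h-\sqrt{\cos^2\phi_h-\|\mathbf{t}_h\|^2}\ \boldsymbol{\nu}_h,\ \ \mathbf{t}_h\right),\qquad\mathbf{t}_h\in\mathbb{R}^J\text{ small}. \tag{9}$$

At $\mathbf{t}_h=\mathbf{0}$ this is $\bar{\mathbf{v}}_h=(\sin2\phi_h,-\cos2\phi_h)$. For the anchors we put $\bar{\mathbf{v}}_h=\mathbf{e}_2$.

The energy $B(\mathbf{t})$ among the heavy nodes is smooth and even. Hence

$$B(\mathbf{t})=B(\mathbf{0})+Q(\mathbf{t})+O(\|\mathbf{t}\|^4)$$

for some quadratic form $Q$.

The springs put the frame under tension, so that it resists bending. This is stabilization by prestress, in the sense of Connelly and Whiteley [2]. The frame can still tilt as a whole, and the next lemma shows that one constraint per key prevents this.

**Lemma 5.** *Let $\phi$ be small. Suppose that $\boldsymbol{\zeta}_1,\ldots,\boldsymbol{\zeta}_J\in\mathbb{R}^J$ have norm at most 1 and satisfy*

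$$\sum_i\boldsymbol{\zeta}_i\boldsymbol{\zeta}_i^T\succ\tfrac12\mathbf{I}_J,\qquad\langle\boldsymbol{\zeta}_i,\mathbf{t}_i\rangle=0\quad(i=1,\ldots,J). \tag{10}$$

*Then $Q(\mathbf{t})\ge c\phi^2\|\mathbf{t}\|^2$.*

*Proof.* By (9),

$$\hat{\mathbf{v}}_h=\bar{\mathbf{v}}_h+\frac{\|\mathbf{t}_h\|^2}{2\cos\phi_h}\boldsymbol{\nu}_h+O(\|\mathbf{t}\|^4).$$

For two frame nodes, the number $\langle\bar{\mathbf{v}}_h-\bar{\mathbf{v}}_{h'},\boldsymbol{\nu}_h\rangle=\cos(2\phi_{h'}-\phi_h)-\cos\phi_h$ has absolute value at most $C\phi^2$. Therefore

$$1-\langle\mathbf{v}_h,\mathbf{v}_{h'}\rangle=\tfrac12\|\mathbf{v}_h-\mathbf{v}_{h'}\|^2=\Delta_{hh'}+\tfrac12\|\mathbf{t}_h-\mathbf{t}_{h'}\|^2+R_{hh'}(\mathbf{t})+O(\|\mathbf{t}\|^4).$$

Here $\Delta_{hh'}=1-\cos(2\phi_h-2\phi_{h'})\in[0,C\phi^2]$, and $R_{hh'}$ is a quadratic form with $|R_{hh'}(\mathbf{t})|\le C\phi^2\|\mathbf{t}\|^2$.

The square of this expression has quadratic part $\Delta_{hh'}\big(\|\mathbf{t}_h-\mathbf{t}_{h'}\|^2+2R_{hh'}(\mathbf{t})\big)$. For a key and a spring, $\Delta_{hh'}=2\sin^2\phi$. The anchors contribute at least $-C\lambda\|\mathbf{t}\|^2$ to $Q$. Thus

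$$Q(\mathbf{t})\ge c\phi^2\sum_{i,\pm}\|\mathbf{t}_i-\mathbf{t}_\pm\|^2-C\phi^4\|\mathbf{t}\|^2.$$

By (10),

$$\|\mathbf{t}_\pm\|^2\le2\sum_i\langle\boldsymbol{\zeta}_i,\mathbf{t}_\pm-\mathbf{t}_i\rangle^2\le2\sum_i\|\mathbf{t}_\pm-\mathbf{t}_i\|^2.$$

The triangle inequality then gives $\|\mathbf{t}\|^2\le C\sum_{i,\pm}\|\mathbf{t}_i-\mathbf{t}_\pm\|^2$, and the claim follows for small $\phi$. □

### 5.2 Locations for the Cells

Put $\rho=\phi^2$, and for each heavy node let

$$W_h(a)=\frac{m_h}{(a-a_h)^2+\rho^2}.$$

Let $\mathbf{g}(a)\in\mathbb{R}^2$ minimize

$$\sum_{h\text{ heavy}}W_h(a)\big(\langle\mathbf{g},\bar{\mathbf{v}}_h\rangle-1\big)^2. \tag{11}$$

The vectors $\bar{\mathbf{v}}_h$ span $\mathbb{R}^2$, so $\mathbf{g}(a)$ is unique and smooth in $a$.

Consider an ordinary sensor at coordinate $a$ with $\|\mathbf{w}\|=\rho$. By (5), the heavy nodes drive it toward $\hat{\mathbf{v}}=\langle\mathbf{w},\mathbf{e}_2\rangle\mathbf{g}(a)$, and the rest of its norm goes into $\mathbb{R}^J$. Near a point where $\|\mathbf{g}\|$ crosses 1, a very small change of $a$ lets us prescribe this remainder.

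**Lemma 6.** *For every small $\phi$ there are a mass $\lambda\in(\phi^5,2\phi^5)$ and points $\alpha_s\in(-s,-s+\phi)$, $s=1,\ldots,J$, at each of which $\|\mathbf{g}\|^2-1$ has a simple zero.*

*Proof.* Write $\mathbf{g}=(g_1,-g_2)$ and $\chi=\cos2\phi$. Let $W_0$ be the total weight of the keys. Let $\lambda V$ be the total weight of the anchors, so that $V(a)=\sum_s\big((a+s)^2+\rho^2\big)^{-1}$. Set

$$\theta=\frac{W_+-W_-}{W_++W_-}\in(-1,1),\qquad\tilde W=\frac{4W_+W_-}{W_++W_-}.$$

Minimizing (11) over $g_1$ gives $g_1=\theta(1-\chi g_2)/\sin2\phi$ and leaves

$$W_0(1-g_2)^2+\tilde W(1-\chi g_2)^2+\lambda V(1+g_2)^2.$$

Hence

$$g_2=\frac{W_0+\chi\tilde W-\lambda V}{W_0+\chi^2\tilde W+\lambda V},\qquad\|\mathbf{g}\|^2=q(g_2),\qquad q(x)\equiv x^2+\frac{\theta^2(1-\chi x)^2}{1-\chi^2}.$$

We have $q(\chi)=\chi^2+\theta^2(1-\chi^2)<1\le q(1)$. So the quadratic $q-1$ has a simple root $g_*\in(\chi,1]$, which is smooth in $a$ and independent of $\lambda$. Moreover,

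$$g_2-g_*=\frac{(1+g_*)V}{W_0+\chi^2\tilde W+\lambda V}\,(\Lambda-\lambda),\qquad\Lambda\equiv\frac{W_0(1-g_*)+\chi\tilde W(1-\chi g_*)}{(1+g_*)V}.$$

It therefore suffices to find simple zeros of $\Lambda(a)-\lambda$.

On $[-J,-1/2]$, both $W_0$ and $\tilde W$ lie in $[c,C]$. Also,

$$0\le1-g_*\le1-\chi\le1-\chi g_*\le1-\chi^2.$$

It follows that $c\phi^2\le\Lambda V\le C\phi^2$ on this interval. Since $V(-s)\ge\phi^{-4}$ and $V(-s+\phi)\le C\phi^{-2}$, for small $\phi$ we get

$$\Lambda(-s)\le C\phi^6<\phi^5,\qquad\Lambda(-s+\phi)\ge c\phi^4>2\phi^5.$$

By Sard's theorem, $\Lambda$ has a regular value $\lambda\in(\phi^5,2\phi^5)$. The intermediate value theorem now provides the points $\alpha_s$. □

We will also need the numbers

$$\Theta_{is}=\frac{1+s^2}{(1/i-\alpha_s)^2+\rho^2},\qquad i,s=1,\ldots,J.$$

As $\phi\to0$, $\Theta_{is}$ tends to $(1+s^2)/(1/i+s)^2$. By the Cauchy–Schwarz inequality, this limit is at least $1/(1+i^{-2})$, with equality only for $s=i$. Hence, for small $\phi$,

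$$\Theta_{ii}<\Theta_{is}\qquad\text{for all }s\ne i. \tag{12}$$

### 5.3 A Non-Global Minimum in Every Dimension

We can now prove the main result.

**Theorem 1.** *For all $k>n\ge3$ there is a complete network in $\mathbb{R}^n$, with anchors, distinct nodes and exact measurements, that has a well in $\mathbb{R}^k$. In particular, Problem (1) has a non-global local minimum. This remains true after any sufficiently small change of the true positions and of the measurements.*

*Proof.* A network in $\mathbb{R}^3$ is also a network in $\mathbb{R}^n$. By Lemmas 2 and 3, it suffices to construct an axial network with a false trap. We add the following *light nodes* to the heavy ones.

*Cells.* For $s=1,\ldots,J$ and $l=1,\ldots,4$, the ordinary sensor $(s,l)$ has mass $\mu(1+s^2)\bar m_l$ and true vector

$$\mathbf{w}_{sl}=(\epsilon\eta_l,\rho_l),\qquad\rho_l=\sqrt{\rho^2-\epsilon^2\eta_l^2}.$$

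By Lemma 6 and the inverse function theorem, we can choose its coordinate $a_{sl}=\alpha_s+O(\epsilon^2)$ so that

$$\rho_l^2\,\|\mathbf{g}(a_{sl})\|^2=\rho^2-\epsilon^2z_l^2. \tag{13}$$

*Probes.* For $i=1,\ldots,J$, probe $i$ is a thin sensor at $a=1/i$, with true vector $\mathbf{e}_1$, pin $\mathbf{e}_2$ and mass $\mu\sigma\epsilon^2$. Its state has the form $(\pi_i\mathbf{e}_1,\boldsymbol{\zeta}_i)$. It forms a couple with key $i$, and by (9) the couple's constraint reads $\langle\boldsymbol{\zeta}_i,\mathbf{t}_i\rangle=0$.

We work in the open part of the state space where (9) applies and $\sum_i\boldsymbol{\zeta}_i\boldsymbol{\zeta}_i^T\succ\frac12\mathbf{I}_J$. There (10) holds, and it is unchanged when $\mathbf{t}$ is rescaled. We analyze the limits in the reverse of the order in which the parameters are chosen.

**Step 1: the limit $\mu\to0$.** Let $\mathbf{v}$ denote the states of the light nodes. The energy has the form

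$$E=B(\mathbf{t})+\mu L(\mathbf{t},\mathbf{v})+\mu^2S(\mathbf{v}),$$

where $L$ collects the heavy–light pairs and $S$ the light–light pairs.

We first find the minimizers of $L(\mathbf{0},\cdot)$. Probe $i$ contributes a positive multiple of $\pi_i^2$. The contribution of sensor $(s,l)$ is minimized exactly at $\hat{\mathbf{v}}=\rho_l\mathbf{g}(a_{sl})$. By (13), the minimum value $L_0$ is attained exactly when

$$\mathbf{v}_{sl}=\big(\rho_l\mathbf{g}(a_{sl}),\ \epsilon z_l\mathbf{u}_{sl}\big),\qquad\pi_i=0,\qquad\|\mathbf{u}_{sl}\|=\|\boldsymbol{\zeta}_i\|=1. \tag{14}$$

Substitute $\mathbf{t}=\mu\epsilon^2\boldsymbol{\tau}$ with $\|\boldsymbol{\tau}\|<1$. Then

$$\frac{E-B(\mathbf{0})-\mu L_0}{\mu^2}=\frac{L(\mathbf{0},\mathbf{v})-L_0}{\mu}+G_\epsilon+O(\mu),$$

where

$$G_\epsilon\equiv\epsilon^4Q(\boldsymbol{\tau})+\epsilon^2\langle\nabla_{\mathbf{t}}L(\mathbf{0},\mathbf{v}),\boldsymbol{\tau}\rangle+S(\mathbf{v}).$$

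This is a penalty limit. It therefore suffices to find a trap of $G_\epsilon$ on the set (14), in the variables $(\boldsymbol{\tau},\mathbf{u},\boldsymbol{\zeta})$. The domain of these variables does not depend on $\epsilon$.

**Step 2: the limit $\epsilon\to0$.** Write $\mathbf{u}_s=\mathbf{u}_{s1}$ and $D=\sum_{s,l}\|\mathbf{u}_{sl}-\mathbf{u}_s\|^2$. By (6),

$$\Big\|\sum_lp_l\mathbf{u}_{sl}\Big\|\le C\sqrt D,\qquad\Big\|\sum_lp_l\eta_l\mathbf{u}_{sl}\Big\|\le C\sqrt D. \tag{15}$$

We estimate the parts of $G_\epsilon$ in turn. Below, "const" denotes a quantity independent of $(\boldsymbol{\tau},\mathbf{u},\boldsymbol{\zeta})$.

*(a) The frame.* On (14), the terms between probes and heavy nodes vanish to second order at $\mathbf{t}=\mathbf{0}$. Hence

$$\langle\nabla_{\mathbf{t}}L(\mathbf{0},\mathbf{v}),\boldsymbol{\tau}\rangle=2\epsilon\sum_{s,l}\ \sum_{h\text{ in frame}}(1+s^2)\,p_l\,\kappa_{slh}\langle\mathbf{u}_{sl},\boldsymbol{\tau}_h\rangle,$$

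where $\kappa_{slh}=W_h(a_{sl})\,\rho_l\big(\langle\mathbf{g}(a_{sl}),\bar{\mathbf{v}}_h\rangle-1\big)$. We have $\kappa_{slh}=\kappa_{sh}+O(\epsilon^2)$ with $\kappa_{sh}$ independent of $l$. Since $\|\mathbf{g}(\alpha_s)\|=1$, also $|\kappa_{sh}|\le C\rho=C\phi^2$.

By Lemma 5, (15) and Young's inequality, the first two terms of $G_\epsilon$ sum to at least

$$c\phi^2\epsilon^4\|\boldsymbol{\tau}\|^2-C\phi^2\epsilon^3\sqrt D\,\|\boldsymbol{\tau}\|-O(\epsilon^5)\ \ge\ c_0\phi^2\epsilon^4\|\boldsymbol{\tau}\|^2-C\phi^2\epsilon^2D-O(\epsilon^5),$$

where $c_0>0$ depends only on $J$. Both terms vanish when $\boldsymbol{\tau}=\mathbf{0}$.

*(b) Pairs within a cell.* For such a pair, the squared distance is $\epsilon^2\big(b_{ll'}+\|z_l\mathbf{u}_{sl}-z_{l'}\mathbf{u}_{sl'}\|^2\big)$, where $0\le b_{ll'}=O(\epsilon^2)$ is independent of the variables. The true distance is $\epsilon\big(|\eta_l-\eta_{l'}|+O(\epsilon^2)\big)$. By Lemma 4, all these pairs together contribute at least $\text{const}+\gamma\epsilon^2D$, with equality when $D=0$.

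*(c) Pairs in different cells.* Fix $s<s'$ and consider the sensors $(s,l)$ and $(s',l')$. Their true distance $d$ satisfies

$$d^2=(a_{sl}-a_{s'l'})^2+2\rho^2-2\rho_l\rho_{l'}-2\epsilon^2\eta_l\eta_{l'}.$$

Their squared distance is $r^2-2x$, where $x=\epsilon^2z_lz_{l'}\langle\mathbf{u}_{sl},\mathbf{u}_{s'l'}\rangle$ and

$$r^2=(a_{sl}-a_{s'l'})^2+2\rho^2-2\rho_l\rho_{l'}\langle\mathbf{g}(a_{sl}),\mathbf{g}(a_{s'l'})\rangle.$$

As $\epsilon\to0$, $d$ and $r$ tend to limits $d_0\ge1/2$ and $r_0$, with $0\le r_0^2-d_0^2\le4\rho^2$. Taylor expansion of (4) in $x$ gives

$$(r-d)^2-2\Big(1-\frac dr\Big)x+\frac{d}{r^3}\,x^2+O(\epsilon^6).$$

The quantity $1-d/r$ is a smooth function of $(a_{sl},\rho_l)$, of $(a_{s'l'},\rho_{l'})$ and of $\epsilon^2\eta_l\eta_{l'}$. Each of these is within $O(\epsilon^2)$ of its limit. Expanding to first order,

$$1-\frac dr=\omega+\psi_l+\psi'_{l'}+\omega'\epsilon^2\eta_l\eta_{l'}+O(\epsilon^4).$$

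Here $\omega=1-d_0/r_0\in[0,C\phi^2]$ and $\omega'=O(1)$ do not depend on $l$ or $l'$. The term $\psi_l=O(\epsilon^2)$ does not depend on $l'$, and $\psi'_{l'}=O(\epsilon^2)$ does not depend on $l$.

Now multiply by the masses and sum over $l$ and $l'$, using $\bar m_lz_l=p_l$. By (15), the sum of the terms linear in $x$ has absolute value at most

$$C\phi^2\epsilon^2D+O(\epsilon^4\sqrt D+\epsilon^6).$$

The terms quadratic in $x$ sum to

$$\epsilon^4\,\Gamma_{ss'}\langle\mathbf{u}_s,\mathbf{u}_{s'}\rangle^2+O(\epsilon^4\sqrt D+\epsilon^6),\qquad\Gamma_{ss'}=(1+s^2)(1+s'^2)\,Z^2\,\frac{d_0}{r_0^3}>0.$$

*(d) Pairs containing a probe.* By (5), probe $i$ and cell $s$ contribute

$$\sigma\epsilon^4\,\Theta_{is}\sum_l\bar m_l\big(z_l\langle\mathbf{u}_{sl},\boldsymbol{\zeta}_i\rangle-\eta_l\big)^2+O(\epsilon^6).$$

By (15), this equals

$$\text{const}+\sigma\epsilon^4Z\,\Theta_{is}\langle\mathbf{u}_s,\boldsymbol{\zeta}_i\rangle^2+O(\epsilon^4\sqrt D+\epsilon^6).$$

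Two probes $i\ne j$ contribute $\sigma^2\epsilon^4(1-\langle\boldsymbol{\zeta}_i,\boldsymbol{\zeta}_j\rangle)^2/(1/i-1/j)^2$.

To collect these estimates, define for unit vectors $\mathbf{u}_s,\boldsymbol{\zeta}_i\in\mathbb{R}^J$

$$\Phi_\sigma\equiv\sum_{s<s'}\Gamma_{ss'}\langle\mathbf{u}_s,\mathbf{u}_{s'}\rangle^2+\sigma Z\sum_{i,s}\Theta_{is}\langle\mathbf{u}_s,\boldsymbol{\zeta}_i\rangle^2+\sigma^2\sum_{i<j}\frac{(1-\langle\boldsymbol{\zeta}_i,\boldsymbol{\zeta}_j\rangle)^2}{(1/i-1/j)^2}.$$

Parts (a)–(d) give

$$\frac{G_\epsilon-\text{const}}{\epsilon^4}\ \ge\ (\gamma-C\phi^2)\frac{D}{\epsilon^2}+c_0\phi^2\|\boldsymbol{\tau}\|^2+\Phi_\sigma-O(\sqrt D+\epsilon). \tag{16}$$

When $D=0$ and $\boldsymbol{\tau}=\mathbf{0}$, the left-hand side tends to $\Phi_\sigma$.

We now fix $\phi$ so small that Lemmas 5 and 6 and (12) hold, and so that $C\phi^2<\gamma$ in (16). Let $f=c_0\phi^2\|\boldsymbol{\tau}\|^2+\Phi_\sigma$ on $\{D=0\}$, and $f=+\infty$ elsewhere. Then (16) gives condition (i) of Lemma 1, and condition (ii) holds wherever $D=0$ and $\boldsymbol{\tau}=\mathbf{0}$.

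Any trap of $\Phi_\sigma$ on which $\sum_i\boldsymbol{\zeta}_i\boldsymbol{\zeta}_i^T\succ\frac12\mathbf{I}_J$ gives a trap of $f$ by setting $\boldsymbol{\tau}=\mathbf{0}$. It remains to find such a trap.

**Step 3: the limit $\sigma\to0$.** The family $\Phi_\sigma/\sigma$ is a penalty limit. Its penalty vanishes exactly when $\mathbf{u}_1,\ldots,\mathbf{u}_J$ is an orthonormal basis of $\mathbb{R}^J$. For such a basis, (12) gives

$$\sum_s\Theta_{is}\langle\mathbf{u}_s,\boldsymbol{\zeta}_i\rangle^2\ge\Theta_{ii},$$

with equality exactly when $\boldsymbol{\zeta}_i=\pm\mathbf{u}_i$. The minimizers of the limit therefore form a trap on which $\sum_i\boldsymbol{\zeta}_i\boldsymbol{\zeta}_i^T=\mathbf{I}_J$. By Lemma 1, $\Phi_\sigma$ has the required trap for small $\sigma$.

Fix such a $\sigma$. Then fix $\epsilon$ by Step 2 and $\mu$ by Step 1. The axial network now has a trap on which every key is close to $-\mathbf{e}_2$. The true vector of a key is $\mathbf{e}_2$, so the trap is false. □

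*Remark* 2. Before Lemma 2 is applied, the complete network has only $6J+2=6k-16$ sensors. Its anchors affinely span $\mathbb{R}^3$, so its false trap consists of non-global local minima of (3). For weighted stress, the required dimension thus grows at least linearly in the number of sensors.

Linear growth is also enough, by the classical leapfrog motion [1]. Let $k\ge2K+n$. Choose a linear isometry $\mathbf{U}$ from the span of the vectors $\mathbf{x}_i-\mathbf{y}_i$ into the orthogonal complement of $\mathbb{R}^n+\operatorname{span}\{\mathbf{x}_i\}$, and put

$$\mathbf{x}_i(t)=(1-t)\mathbf{x}_i+t\mathbf{y}_i+\sqrt{t(1-t)}\,\mathbf{U}(\mathbf{x}_i-\mathbf{y}_i),\qquad t\in[0,1].$$

The anchors stay fixed, and all squared distances are affine in $t$. By convexity, $\mathcal{F}_m(\mathbf{x}(t))\le(1-t)\mathcal{F}_m(\mathbf{x})$. Hence every local minimum is global.

## 6 Conclusion

We showed that in dimension three and higher, complete and exact distance information does not guarantee that a lift to a bounded dimension removes the non-global local minima of the maximum-likelihood localization objective. The obstruction occurs on an open set of networks and consists of genuine local minima, so neither genericity nor local saddle-escaping steps remove it. For $n\ge3$, a guarantee for Problem (1) in a dimension independent of the network must therefore restrict the placement of the nodes or change the objective. Our complete construction needs an axis and two further directions, and we do not know whether complete planar networks behave in the same way.

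## A Appendix

Here we treat the plane. In place of pins, we use anchors that are measured to a single sensor.

**Theorem 2.** *For every $k>2$ there is a planar network, with distinct nodes and exact measurements, that has a well in $\mathbb{R}^k$. In it, all sensor pairs are measured and all sensors are measured to three common non-collinear anchors. Some other sensor–anchor pairs are not measured.*

*Proof.* Put $J=k-2$. By Lemma 2, it suffices to find a false trap of (3) for a planar network in which all sensor pairs are measured.

**Step 1: cells.** Let $T>0$. For $s=1,\ldots,J$ and $l=1,\ldots,4$, sensor $j=(s,l)$ has mass $\bar m_l$ and true position $\mathbf{y}_j=(\eta_l+1,sT)$. Restrict it to the positions $\mathbf{x}_j=(\bar{\mathbf{x}}_j,\boldsymbol{\xi}_j)$, where $\bar{\mathbf{x}}_j=(0,-sT)$ and $\boldsymbol{\xi}_j=z_l\mathbf{u}_{sl}$ with $\mathbf{u}_{sl}\in\mathbb{R}^J$ a unit vector.

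Subtract $J\mathcal{C}_0$ from the stress among these sensors and multiply by $T^2$. By Lemma 4, as $T\to\infty$ this is a penalty limit that forces $\mathbf{u}_{sl}=\mathbf{u}_s$ for all $l$. By (6), the limit function is

$$\sum_{s<s'}\sum_{l,l'}\frac{\bar m_l\bar m_{l'}\big(\|z_l\mathbf{u}_s-z_{l'}\mathbf{u}_{s'}\|^2-(\eta_l-\eta_{l'})^2\big)^2}{4(s-s')^2}=\text{const}+Z^2\sum_{s<s'}\frac{\langle\mathbf{u}_s,\mathbf{u}_{s'}\rangle^2}{(s-s')^2}.$$

Its minimizers are the orthonormal bases. We may therefore fix $T$ such that there is a trap on which the vectors $\boldsymbol{\xi}_j$ span $\mathbb{R}^J$.

Next, let $\mathbf{q}=(0,R)$ and redefine

$$\bar{\mathbf{x}}_j=\Big(0,\ -R+\sqrt{\|\mathbf{y}_j-\mathbf{q}\|^2-z_l^2}\Big).$$

This tends to $(0,-sT)$ as $R\to\infty$. So for a large fixed $R$ there is still a trap $A$ on which the $\boldsymbol{\xi}_j$ span $\mathbb{R}^J$. Let $\Sigma_j$ be the sphere of allowed positions of sensor $j$.

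The points $\mathbf{a}\in\mathbb{R}^2$ with $\|\mathbf{a}-\bar{\mathbf{x}}_j\|^2+z_l^2=\|\mathbf{a}-\mathbf{y}_j\|^2$ form a line. This line avoids $-\mathbf{q}$, because $\|\mathbf{y}_j-\mathbf{q}\|\ne\|\mathbf{y}_j+\mathbf{q}\|$. Choose two points on it as anchors for sensor $j$. Distances to three non-collinear points of the plane determine the planar part of a point and the norm of its remaining part. Hence $\Sigma_j$ is exactly the set of points that have the measured distances to these two anchors and distance $\|\mathbf{y}_j-\mathbf{q}\|$ from $-\mathbf{q}$.

**Step 2: probes.** Consider the $4J$ functions

$$\omega_j(b)=1-\frac{\sqrt{(b-\eta_l-1)^2+s^2T^2}}{\sqrt{b^2+\|\bar{\mathbf{x}}_j\|^2+z_l^2}}.$$

They are linearly independent, since $\omega_j$ is the only one with a complex branch point at $\eta_l+1+\mathrm{i}sT$. Choose real numbers $b_1,\ldots,b_{4J}$ for which the matrix $(\omega_j(b_i))$ is invertible.

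Probe $i$ is a sensor with mass $\sigma$ and true position $\mathbf{y}_i=(b_i,0)$. Choose two anchors for it, one of them at $-\mathbf{q}$, on a line that passes at a small positive distance from $\mathbf{y}_i$. The points with the measured distances to these anchors form a small sphere $\Sigma_i$ through $\mathbf{y}_i$, centered in the plane. Restrict the probe to $\Sigma_i$, and let $\boldsymbol{\zeta}_i\in\mathbb{R}^J$ be the non-planar part of its position. If the spheres are small enough, the matrix with entries $\omega_{ij}=1-d_{ij}/\|\mathbf{x}_i-\mathbf{x}_j\|$ is invertible for all allowed positions.

Work near $A$, subtract the value of the cell stress on $A$, and divide by $\sigma$. As $\sigma\to0$ this is a penalty limit. The minimizers of the probe–cell terms on $A\times\prod_i\Sigma_i$ form a trap of the limit. At each of them, the non-planar part of the Lagrange condition for probe $i$ gives

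$$\sum_jm_j\,\omega_{ij}\,\boldsymbol{\xi}_j\in\operatorname{span}\{\boldsymbol{\zeta}_i\}.$$

The $\boldsymbol{\xi}_j$ span $\mathbb{R}^J$ and $(\omega_{ij})$ is invertible, so the $\boldsymbol{\zeta}_i$ span $\mathbb{R}^J$. By Lemma 1, for a small fixed $\sigma$ the stress among cells and probes, restricted to their spheres, has a trap $A'$ on which the $\boldsymbol{\zeta}_i$ span $\mathbb{R}^J$.

**Step 3: the key.** Add a sensor $0$ with true position $\mathbf{q}$. Measure it to all sensors and to two anchors at $(\pm1,0)$. Measure each anchor from Steps 1 and 2 to its own sensor only. Release all sensors from their spheres, and let the masses of the anchors and of sensor $0$ tend to infinity.

The terms that involve these nodes are penalties. Let $X_0$ be their common zero set. The limit in Lemma 1 is the stress among cells and probes on $X_0$, and $+\infty$ elsewhere.

The part of $X_0$ with $\mathbf{x}_0=-\mathbf{q}$ is exactly the product of the spheres. This holds for the cells by Step 1. It holds for the probes because their true positions are equidistant from $\mathbf{q}$ and $-\mathbf{q}$, as are the anchors $(\pm1,0)$.

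We claim that $X_0$ has no other points near $\{-\mathbf{q}\}\times A'$. At a nearby point of $X_0$, the two anchors of sensor $0$ force

$$\mathbf{x}_0=\big(0,-\sqrt{R^2-\|\mathbf{t}\|^2},\ \mathbf{t}\big)$$

with $\mathbf{t}\in\mathbb{R}^J$ small. Each probe satisfies $\|\mathbf{x}_i-\mathbf{x}_0\|=\|\mathbf{x}_i+\mathbf{q}\|$. Since $\|\mathbf{x}_0\|=\|\mathbf{q}\|$, this gives $\langle\mathbf{x}_i,\mathbf{x}_0+\mathbf{q}\rangle=0$, and so $\langle\boldsymbol{\zeta}_i,\mathbf{t}\rangle=O(\|\mathbf{t}\|^2)$. The $\boldsymbol{\zeta}_i$ span $\mathbb{R}^J$ uniformly near the compact set $A'$. Hence $\|\mathbf{t}\|=O(\|\mathbf{t}\|^2)$, which forces $\mathbf{t}=\mathbf{0}$.

Thus $\{-\mathbf{q}\}\times A'$ is a trap of the limit. By Lemma 1, for large finite masses (3) has a trap on which $\mathbf{x}_0$ is close to $-\mathbf{q}$. This trap is false. □

## References

[1] K. Bezdek and R. Connelly. Pushing disks apart: the Kneser–Poulsen conjecture in the plane. *Journal für die reine und angewandte Mathematik*, 553:221–236, 2002.

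[2] R. Connelly and W. Whiteley. Second-order rigidity and prestress stability for tensegrity frameworks. *SIAM Journal on Discrete Mathematics*, 9(3):453–491, 1996.

[3] C. Criscitiello. Doubling the dimension yields a benign landscape for the squared-stress. arXiv:2608.16799, 2026.

[4] C. Criscitiello, A. D. McRae, Q. Rebjock, and N. Boumal. Sensor network localization has a benign landscape after low-dimensional relaxation. *Mathematical Programming*, 2026. arXiv:2507.15662.

[5] J. de Leeuw. Differentiability of Kruskal's stress at a local minimum. *Psychometrika*, 49(1):111–113, 1984.

[6] J. de Leeuw. Global minima by penalized full-dimensional scaling. arXiv:2407.16645, 2024.

[7] H. Fang and D. P. O'Leary. Euclidean distance matrix completion problems. *Optimization Methods and Software*, 27(4–5):695–717, 2012.

[8] E. Gur and S. Sabach. Network localization and multi-dimensional scaling: escaping saddles and a local optimality condition. *Open Journal of Mathematical Optimization*, 6, article 6, 2025.

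[9] R. V. Kohn and P. Sternberg. Local minimisers and singular perturbations. *Proceedings of the Royal Society of Edinburgh, Section A*, 111(1–2):69–84, 1989.

[10] J. B. Kruskal. Multidimensional scaling by optimizing goodness of fit to a nonmetric hypothesis. *Psychometrika*, 29(1):1–27, 1964.

[11] M. Lei, J. Zhang, and Y. Ye. Blessing of high-order dimensionality: from non-convex to convex optimization for sensor network localization. arXiv:2308.02278, 2023.

[12] A. D. McRae. Phase retrieval via overparametrized nonconvex optimization: nonsmooth amplitude loss landscapes. Preprint, 2025.

[13] L. O'Carroll, V. Srinivas, and A. Vijayaraghavan. The Burer–Monteiro SDP method can fail even above the Barvinok–Pataki bound. In *Advances in Neural Information Processing Systems*, volume 35, 2022.

[14] M. Song, D. S. Gonçalves, W. L. Jung, C. Lavor, A. Mucherino, and H. Wolkowicz. On the local and global minimizers of the smooth stress function in Euclidean distance matrix problems. *Linear Algebra and its Applications*, 727:234–267, 2025.

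[15] M. W. Trosset and R. Mathar. On the existence of nonglobal minimizers of the stress criterion for metric multidimensional scaling. In *Proceedings of the Statistical Computing Section*. American Statistical Association, 1997.

[16] I. Waldspurger and A. Waters. Rank optimality for the Burer–Monteiro factorization. *SIAM Journal on Optimization*, 30(3):2577–2602, 2020.

[17] L. Yan and H. Zhao. One extra dimension suffices for the complete-graph squared-stress. arXiv:2610.06531, 2026.
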